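\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Optimal control of Hill's equation\\ with an arbitrary Floquet exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazarus and Tr\'elat minimized the integral of a bounded stiffness under the constraint that the oscillator has a periodic motion. We replace periodicity by an arbitrary prescribed Floquet exponent, stable or unstable, and allow any finite bounds on the stiffness. We determine when the problem is feasible and find all minimizers and all maximizers. The minimizer is bang-bang and unique up to a time shift, whereas maximizers can have singular arcs. We also prove a rearrangement principle valid for every exponent. It implies that the $n$-th Bloch band of a one-dimensional Schr\"odinger operator with a bounded periodic potential can only go down when the potential is rearranged into $n$ identical symmetric wells per period.
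\end{abstract}

\section{The optimal control problem}\label{sec_OCP}

Fix $T>0$ and real numbers $a<b$ of any signs. Let $\U$ be the set of measurable $T$-periodic controls with values in $[a,b]$, acting on
\begin{equation}\label{hill}
\ddot x(t)+u(t)x(t)=0 .
\end{equation}
For any bounded $T$-periodic $u$, let $M(u)$ be the monodromy matrix of \eqref{hill}, and let $N(t)$ count the zeros in $[0,t]$ of a nontrivial real solution. The \emph{Floquet exponent} is $\kappa(u)=\rho(u)+i\gamma(u)$, where
$$
\rho(u)=\lim_{t\to+\infty}\frac{\pi T N(t)}{t},\qquad \gamma(u)=\ln\big(\text{spectral radius of }M(u)\big).
$$
It satisfies $\frac12\operatorname{tr}M(u)=\cos\kappa(u)$ and lies in the comb
$$
\K=[0,+\infty)\cup\{m\pi+i\gamma \mid m\in\N,\ \gamma>0\},\qquad \N=\{0,1,\dots\}.
$$
Given $\kappa=\rho+i\gamma\in\K$, the problem is to minimize, or to maximize,
\begin{equation}\label{OCP}
J(u)=\int_0^Tu(t)\,dt\qquad\text{over}\qquad \U_\kappa=\{u\in\U\mid\kappa(u)=\kappa\}.
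\end{equation}
The main theorem of Lazarus and Tr\'elat \cite{LT} corresponds to the minimization problem with $\kappa=0$ and $a=u_{\min}<0<b=u_{\max}$ (see Section \ref{sec_rem}).

We call $\kappa$ \emph{resonant} if $\rho>0$ and $\gamma>0$. Thus $\kappa$ is nonresonant exactly when $\kappa^2$ is real. Throughout the paper,
$$
n=\max(1,\lceil\rho/\pi\rceil),\qquad k=\lfloor\rho/\pi\rfloor .
$$
For a real number $e$, put $C_e(t)=\cos(\sqrt e\,t)$ and $S_e(t)=\sin(\sqrt e\,t)/\sqrt e$, with $S_0(t)=t$ and $\sqrt e=i\sqrt{|e|}$ if $e<0$. Put $\tau_e=\pi/\sqrt e$ if $e>0$ and $\tau_e=+\infty$ otherwise. For $0\leq s\leq\ell$, define the bang-bang control
$$
w_{\ell,s}(t)=\begin{cases} b&\text{if }\operatorname{dist}(t,\ell\Z)<s/2,\\ a&\text{otherwise.}\end{cases}
$$
Half the trace of its monodromy matrix over the period $\ell$ is
$$
D_\ell(s)=C_b(s)C_a(\ell-s)-\frac{a+b}{2}S_b(s)S_a(\ell-s).
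$$

\begin{theorem}\label{thm_min}
Let $\kappa\in\K$ and $\ell=T/n$, and consider the equation
\begin{equation}\label{eq_s}
D_\ell(s)=\cos(\kappa/n).
\end{equation}
For nonresonant $\kappa$, the set $\U_\kappa$ is nonempty if and only if $aT^2\leq\kappa^2\leq bT^2$. For resonant $\kappa$, it is nonempty if and only if $\tau_b<\ell<\tau_a$ and \eqref{eq_s} has a root in $[0,\tau_b]$.

Whenever $\U_\kappa\neq\emptyset$, the minimizers of \eqref{OCP} are exactly the time shifts of $w_{\ell,s}$, where $s$ is the smallest root of \eqref{eq_s} in $[0,\ell]$. The minimal cost is $aT+(b-a)ns$.
\end{theorem}

\begin{theorem}\label{thm_max}
Let $\kappa\in\K$ with $\U_\kappa\neq\emptyset$. If $k=0$ or $\kappa^2\in\{aT^2,bT^2\}$, the only maximizer of \eqref{OCP} is the constant $\kappa^2/T^2$. In all other cases the following alternative holds.
\begin{itemize}
\item[(i)] Suppose that some $e\in\{a,b\}$ satisfies
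$$
k\tau_e<T\qquad\text{and}\qquad c_e:=\Big(\frac{\kappa-k\pi}{T-k\tau_e}\Big)^2\in[a,b].
$$
Then $e$ is unique. The maximizers are exactly the controls equal to $e$ on $k$ arbitrarily placed nonoverlapping intervals of $\R/T\Z$ of length $\tau_e$, and to $c_e$ elsewhere. The maximal cost is $k\pi\sqrt e+(\kappa-k\pi)^2/(T-k\tau_e)$.
\item[(ii)] If there is no such $e$, the maximizers are exactly the time shifts of $w_{T/k,s}$, where $s$ is the largest root of $D_{T/k}(s)=\cos(\kappa/k)$ in $[0,\tau_b]$. The maximal cost is $aT+(b-a)ks$.
\end{itemize}
\end{theorem}

The $n$-fold symmetry in Theorem \ref{thm_min} persists for costs other than $J$. For a bounded $T$-periodic $v$, let $v^{(m)}$ be the function equimeasurable with $v$ on $[0,T]$ that is even, $T/m$-periodic and nonincreasing on $[0,\frac T{2m}]$. Write $u\prec v$ if $J(u)=J(v)$ and
\begin{equation}\label{major}
\int_0^T(u-y)_+\,dt\leq\int_0^T(v-y)_+\,dt\qquad\forall y\in\R .
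\end{equation}
In particular $v\prec v$. For nonresonant $\kappa$, let $\lambda^-_\kappa(u)$ and $\lambda^+_\kappa(u)$ be the smallest and the largest real $\lambda$ such that $\kappa(u+\lambda)=\kappa$.

\begin{theorem}\label{thm_rear}
Let $\kappa\in\K$ and let $v$ be real, bounded and $T$-periodic.
\begin{itemize}
\item[(i)] If $\kappa$ is nonresonant and $u\prec v$, then
$$
\lambda^-_\kappa(u)\geq\lambda^-_\kappa(v^{(n)}),
$$
with equality if and only if $u$ is a shift of $v^{(n)}$.
\item[(ii)] For any $\kappa$, if $v\in\U_\kappa$ is not a shift of $v^{(n)}$, there is $\tilde v\in\U_\kappa$ with $\tilde v=\tilde v^{(n)}\leq v^{(n)}$ and $\tilde v\neq v^{(n)}$. Hence $\int_0^TL(\tilde v)<\int_0^TL(v)$ for every strictly increasing $L:[a,b]\to\R$.
\end{itemize}
\end{theorem}

\begin{remark}[Earlier work]
Several parts of the comb were already understood. For $u=v$, the inequality of Theorem \ref{thm_rear}(i) is due to Berestycki, Hamel and Roques \cite{BHR} when $\kappa=0$, and to Nadin \cite{Nadin} when $\kappa$ is purely imaginary. For $0<\kappa\leq\pi$ it follows by symmetrization from the reduced Rayleigh quotient of Dolbeault, Esteban, Laptev and Loss \cite{DELL}. These results concern a lowest eigenvalue. At the band edges $\kappa=n\pi$, our statements are periodic counterparts of the theorems of Krein \cite{Krein} and Schwarz \cite{Schwarz} on strings, where one can cut a real eigenfunction at its zeros. See \cite{CV} for related Lyapunov inequalities. Bang-bang potentials also arise, with no constraint on the mean, in the optimization of band widths \cite{AS} and of gaps \cite{KO}. The monodromy matrix is used as a controlled state in \cite{CCFP}.

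To our knowledge, the three theorems are new inside all the higher stability zones ($\kappa>\pi$, $\kappa\notin\pi\N$) and inside all the resonance tongues. In the former, the eigenvalue is not the lowest one and its eigenfunction has no zeros. The number of wells is then found by combining Lemmas \ref{lem_angle} and \ref{lem_scale} below.
\end{remark}

\section{Proof of Theorems \ref{thm_min}, \ref{thm_max} and \ref{thm_rear}}

\subsection{Preliminaries}

Integrals without limits are taken over one period, and $\N^*=\N\setminus\{0\}$. We often use that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

\paragraph{Floquet theory.} The following facts are classical (see \cite{Eastham,MW,MO}).
\begin{itemize}
\item[$\bf(F_1)$] For nonresonant $\kappa$, the only solutions of $\kappa(u+\lambda)=\kappa$ are $\lambda_\kappa^\pm(u)$, and they coincide unless $\kappa\in\pi\N^*$. One has $\lambda^+_\kappa<\lambda^-_{\kappa'}$ if $\kappa^2<\kappa'^2$. The other real values of $\lambda$ fill the gaps $(\lambda^-_{m\pi},\lambda^+_{m\pi})$, $m\geq1$, where the exponent is resonant with real part $m\pi$.
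\item[$\bf(F_2)$] For real $\kappa$, $\lambda^-_\kappa(u)$ and $\lambda^+_\kappa(u)$ are the $n$-th and $(k+1)$-th eigenvalues of $-\frac{d^2}{dt^2}-u$ under the condition $\psi(t+T)=\exp(i\kappa)\psi(t)$. For nonresonant $\kappa$ and constant $c$, $\lambda_\kappa^\pm(c)=\kappa^2/T^2-c$.
\item[$\bf(F_3)$] If $u\leq w$ and $u\neq w$, then $\lambda^\pm_\kappa(u)>\lambda^\pm_\kappa(w)$. The maps $\kappa(\cdot)$ and $\lambda^\pm_\kappa(\cdot)$ are weak-$*$ continuous on bounded subsets of $L^\infty$.
\end{itemize}
The continuity comes from the locally uniform convergence of solutions of \eqref{hill} under weak-$*$ convergence of $u$. For imaginary $\kappa$, the monotonicity also follows from Lemma \ref{lem_var} below. By $\bf(F_3)$, $\U_\kappa$ is weak-$*$ compact, so minimizers and maximizers exist as soon as it is nonempty.

If $u$ is $T/m$-periodic, its exponent over the period $T/m$ is $\kappa(u)/m$. On a half-open interval of length at most $\tau_e$ where $u=e$, a nontrivial real solution has at most one zero. Hence
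\begin{equation}\label{twozeros}
s\leq\tau_b\ \text{ and }\ T/m-s\leq\tau_a\quad\Longrightarrow\quad\rho(w_{T/m,s})\leq2m\pi .
\end{equation}

\paragraph{The product of the Floquet solutions.} Let $\kappa(u)=\kappa$. Choose nontrivial solutions of \eqref{hill} with $\psi_\pm(t+T)=\exp(\pm i\kappa)\psi_\pm(t)$. We take them complex conjugate if $\kappa\in\R\setminus\pi\N$ and real otherwise. We also take them equal if $\kappa\in\pi\N$, and positive if $\rho=0$. Set
$$
p=\psi_+\psi_-,\qquad q=\dot\psi_+\dot\psi_-,\qquad j=\frac{\dot\psi_+\psi_--\psi_+\dot\psi_-}{2i}.
$$
The functions $p,q$ are real and $T$-periodic. The Wronskian constant $j$ vanishes if and only if $\kappa\in\pi\N$, and
\begin{equation}\label{pq}
\ddot p=2q-2up,\qquad \dot q=-u\dot p,\qquad \dot p^2=4(pq-j^2).
\end{equation}
If $\kappa$ is resonant, then $j^2<0$ and $p$ has exactly $2n$ zeros per period, all simple. If $\kappa=n\pi$, then $p\geq0$ has exactly $n$ zeros per period. In the remaining cases $p>0$, and integrating $\dot\psi_+/\psi_+=(\dot p/2+ij)/p$ gives
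\begin{equation}\label{phase}
j\int\frac{dt}{p}=\kappa .
\end{equation}
For real $\kappa$, the multiple of $2\pi$ in \eqref{phase} is fixed by counting the zeros of $\operatorname{Re}\psi_+$.

\begin{lemma}\label{lem_var}
Let $\kappa(u)=\kappa$ and let $h$ be bounded and $T$-periodic.

If $\kappa$ is resonant, then near $u$ in $L^\infty$, $\rho(\cdot)$ is constant and $\gamma(\cdot)$ is $C^1$, with $d\gamma(u)h=\frac1{2ij}\int hp$.

If $\kappa$ is nonresonant, set $\mu=-\int hp\big/\int p$. As $\varepsilon\to0^+$,
\begin{align*}
\lambda_\kappa^-(u+\varepsilon h)&\leq\varepsilon\mu+o(\varepsilon)\quad\text{if }\lambda_\kappa^-(u)=0,\\
\lambda_\kappa^+(u+\varepsilon h)&\geq\varepsilon\mu+o(\varepsilon)\quad\text{if }\lambda_\kappa^+(u)=0,
\end{align*}
and both are equalities when $\kappa\notin\pi\N^*$.
\end{lemma}

\begin{proof}
Let $\kappa\notin\pi\N$. Variation of constants gives $d(\operatorname{tr}M)(u)h=-\int h\,m_{12}$, where $m_{12}(t)$ is the value at $t+T$ of the solution with Cauchy data $(0,1)$ at $t$. Expressing this solution through $\psi_\pm$ yields $m_{12}=p\sin\kappa/j$. Since $\operatorname{tr}M=2\cos\kappa(\cdot)$, we get $d\kappa(u)h=\frac1{2j}\int hp$. Near $\kappa$ the comb is a line segment, so the claims follow from the implicit function theorem.

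If $\kappa\in\pi\N$, then $0$ is a simple or double eigenvalue of a selfadjoint operator. The perturbed eigenvalues are $\varepsilon\mu'+o(\varepsilon)$, where $\mu'$ runs over the eigenvalues of the form $-\int h|\psi|^2$ on the eigenspace \cite[Chapter VII]{Kato}. The number $\mu$ is a Rayleigh quotient of this form, so it lies between the smallest and the largest $\mu'$.
\end{proof}

\begin{lemma}\label{lem_insert}
Let $e>0$. Lengthen the period of a control by inserting, at any point, an interval of length $\tau_e$ on which it equals $e$. Then the exponent over the new period is the old exponent plus $\pi$, and $p$ may be taken unchanged outside the inserted interval.
\end{lemma}

\begin{proof}
The transfer matrix across this interval is $-\mathrm{Id}$, and each nontrivial real solution gains exactly one zero there.
\end{proof}

\subsection{Two comparison lemmas}

The first lemma is a comparison with the apsidal angle of the harmonic oscillator, a familiar device in central force problems.

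\begin{lemma}\label{lem_angle}
Let $\kappa(u)=\kappa\in\R\setminus\pi\N$. Assume that a period of $p$ consists of $2m$ arcs joining $p_1=\min p$ and $p_2=\max p$, with $\dot p\neq0$ inside each arc, and that $q=Q(p)$. Then $\kappa\leq m\pi$ if $Q$ is concave, and $\kappa\geq m\pi$ if $Q$ is convex.
\end{lemma}

\begin{proof}
By \eqref{pq} and \eqref{phase}, we have $j>0$, $Q(p_1)=j^2/p_1$, $Q(p_2)=j^2/p_2$ and
$$
\frac\kappa m=\int_{p_1}^{p_2}\frac{j\,dy}{y\sqrt{yQ(y)-j^2}} .
$$
If $Q$ is replaced by its chord $j^2(p_1+p_2-y)/(p_1p_2)$, the integral becomes
$$
\int_{p_1}^{p_2}\frac{\sqrt{p_1p_2}\,dy}{y\sqrt{(y-p_1)(p_2-y)}}=\pi .
$$
A concave function lies above its chord, and a convex function lies below it.
\end{proof}

\begin{lemma}\label{lem_scale}
Let $\kappa$ be nonresonant and let $v$ be bounded, $T$-periodic and nonconstant. If the integers $1\leq m<m'$ satisfy $\lceil\frac{\rho}{m\pi}\rceil=\lceil\frac\rho{m'\pi}\rceil$, then
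$$
\lambda^-_\kappa(v(m\,\cdot))<\lambda^-_\kappa(v(m'\,\cdot)).
$$
\end{lemma}

\begin{proof}
For real $\nu\in[m,m']$, let $\Lambda(\nu)$ be the number $\lambda^-_{\kappa/\nu}(v(\nu\,\cdot))$ computed with the period $T/\nu$. We must show that $\Lambda(m)<\Lambda(m')$.

Put $\omega=\kappa/T$. The Floquet solutions for $v(\nu\,\cdot)+\Lambda(\nu)$ have the form $\psi_\pm(t)=\exp(\pm i\omega t)\phi_\pm(\nu t)$ with $\phi_\pm$ $T$-periodic. Then $\phi_+$ is an eigenfunction of
$$
A_\nu=(-i\nu\partial+\omega)^2-v
$$
with eigenvalue $\Lambda(\nu)$, and $\phi_-$ is an eigenfunction of the transposed operator.

If $\rho>0$, the hypothesis and $\bf(F_2)$ show that $\Lambda(\nu)$ is an eigenvalue of fixed rank of the selfadjoint operator $A_\nu$. It is therefore continuous on $[m,m']$. Moreover $\kappa/\nu\notin\pi\N$ for $\nu>m$. In all cases, wherever $\kappa/\nu\notin\pi\N^*$, both $\Lambda$ and a suitably normalized $\phi_+$ are smooth in $\nu$. This follows from the implicit function theorem as in Lemma \ref{lem_var} if $\kappa\neq0$, and from the simplicity of the ground state if $\kappa=0$.

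At such a point, differentiate $A_\nu\phi_+=\Lambda\phi_+$ with respect to $\nu$, multiply by $\phi_-$ and integrate. In the variable $t$, with integrals over $[0,T/\nu]$, this gives
$$
\nu\Lambda'(\nu)\int p=2\int\psi_-\big(-\ddot\psi_++i\omega\dot\psi_+\big)=2\int q-\frac{2j\kappa}{\nu},
$$
because $\psi_-\dot\psi_+=\dot p/2+ij$. By \eqref{pq} and \eqref{phase}, $\int q=\int\frac{\dot p^2}{4p}+\frac{j\kappa}\nu$. Therefore
$$
\nu\Lambda'(\nu)\int p=\int\frac{\dot p^2}{2p}.
$$
The right-hand side is positive, since by \eqref{pq} a constant $p$ would force $v$ to be constant.
\end{proof}

\subsection{Symmetry, and proof of Theorem \ref{thm_rear}}\label{sec_rear}

The first step of the next proof is standard in optimization over rearrangements (see \cite{Burton}).

\begin{lemma}\label{lem_sym}
Let $u$ be bounded and $T$-periodic, with $p$ nonconstant. Assume that $\int wp\leq\int up$ for all $w$ equimeasurable with $u$, and that $u=\essinf u$ a.e.\ on $\{p<0\}$. Then $q$ is a concave function of $p$. Moreover, there is $m\geq1$ such that, after a shift, $p$ is even and $T/m$-periodic, $\dot p<0$ on $(0,\frac T{2m})$, and $u=u^{(m)}$.
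\end{lemma}

\begin{proof}
If $t,t'$ are Lebesgue points of $u$ with $p(t)<p(t')$, then $u(t)\leq u(t')$. Otherwise, exchanging the values of $u$ on two short intervals centered at $t$ and $t'$ would increase the integral against $p$. Define
$$
f(y)=\sup\big(\{\essinf u\}\cup\{u(t)\mid t\text{ is a Lebesgue point},\ p(t)<y\}\big).
$$
This function is bounded, nondecreasing, and constant on $(-\infty,0]$. It satisfies $f(p-)\leq u\leq f(p+)$ a.e. Let $F$ be a primitive of $f$. As $f$ has at most countably many jumps, $\frac d{dt}F(p)=u\dot p$ a.e. By \eqref{pq}, there is a constant $H$ such that
$$
q=H-F(p),\qquad\dot p^2=G(p),\qquad G(y)=4y(H-F(y))-4j^2 .
$$
In particular $q$ is concave in $p$. Since the measure $yf'$ is nonnegative, $G''=-8f-4yf'\leq2B$ in the sense of distributions, with $B=4\|f\|_\infty$.

Let $p_1=\min p$ and $p_2=\max p$. Then $G\geq0$ on $[p_1,p_2]$ and $G(p_1)=G(p_2)=0$. We claim that
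\begin{equation}\label{Gpos}
G>0\text{ on }(p_1,p_2),\qquad G'(p_1+)>0,\qquad G'(p_2-)<0 .
\end{equation}
If one of these failed at a point $y_0$, the bound on $G''$ would give $G(y)\leq B(y-y_0)^2$ on $[p_1,p_2]$. Then $|\dot p|\leq\sqrt B\,|p-y_0|$. Since $p$ takes the value $y_0$, Gronwall's lemma would make it constant. This proves \eqref{Gpos}.

Almost everywhere, $p\,f(p-)\leq pu\leq p\,f(p+)$, with equalities where $p<0$. By \eqref{pq} this means $G'(p+)\leq2\ddot p\leq G'(p-)$. So $\ddot p\neq0$ a.e.\ on $\{p=p_1\}\cup\{p=p_2\}$, and this set must be null. On each component of its complement, $p$ runs from one extreme value to the other according to $\dot p=\pm\sqrt{G(p)}$, in the time $\int_{p_1}^{p_2}G^{-1/2}$. These components are thus finite in number per period and adjacent, and consecutive arcs are mirror images. This gives the statement on $p$. Its level sets are null, so $u=f(p)$ a.e.\ and $u=u^{(m)}$.
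\end{proof}

We also need the following consequence of \eqref{major}. If $u=u^{(m)}$ satisfies \eqref{major}, then
\begin{equation}\label{Z}
Z(t):=\int_0^t(v^{(m)}-u)\geq0\qquad\text{for }0\leq t\leq\tfrac T{2m}.
\end{equation}
Indeed, with $y=v^{(m)}(t)$,
$$
\int_0^tu\leq ty+\int_0^{T/2m}(u-y)_+\leq ty+\int_0^{T/2m}(v^{(m)}-y)_+=\int_0^tv^{(m)}.
$$

\begin{proof}[Proof of Theorem \ref{thm_rear}(i)]
We may assume $v$ nonconstant. Let $\bar v$ be its mean. The functions $v^{(m)}=v^{(1)}(m\,\cdot)$ converge weakly-$*$ to $\bar v$, so Lemma \ref{lem_scale} gives
\begin{equation}\label{chain}
\lambda^-_\kappa(v^{(n)})<\lambda^-_\kappa(v^{(n+1)})<\dots<\lambda^-_\kappa(\bar v).
\end{equation}
The set $W=\{w\mid w\prec v\}$ is convex, bounded and weak-$*$ compact. Let $u$ be any minimizer of $\lambda^-_\kappa$ on $W$. Adding a constant to $u$ and $v$, we assume $\lambda^-_\kappa(u)=0$. By Lemma \ref{lem_var}, $\int wp\leq\int up$ for all $w\in W$. By \eqref{chain} $u$ is not constant, so neither is $p$. As $p\geq0$, Lemma \ref{lem_sym} applies and provides an integer $m$. The function $Z$ vanishes at $0$ and at $\frac T{2m}$, hence
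$$
0\geq\int(v^{(m)}-u)p=-2m\int_0^{T/2m}Z\dot p .
$$
With \eqref{Z} and $\dot p<0$, this forces $Z=0$, that is, $u=v^{(m)}$.

Next, $m\geq n$. This is trivial if $\rho=0$. If $\kappa=n\pi$, the $n$ zeros of $p$ are its $m$ minimum points. Otherwise it follows from Lemma \ref{lem_angle}. Now \eqref{chain} and the minimality of $u$ give $m=n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rear}(ii)]
If $\kappa$ is nonresonant, part (i) gives
$$
\lambda_\kappa^-(v^{(n)})<\lambda^-_\kappa(v)\leq0\leq\lambda_\kappa^+(v)\leq\lambda^+_\kappa(a)=\lambda^-_\kappa(a).
$$
So $\lambda^-_\kappa$ vanishes at $\tilde v=a+\theta(v^{(n)}-a)$ for some $\theta\in[0,1)$, as required.

Let $\kappa$ be resonant. The set $W'$ of controls in $\U$ satisfying \eqref{major} is convex and weak-$*$ compact. Let $u$ be any maximizer of $\gamma(\cdot)$ on $\{w\in W'\mid\rho(w)=n\pi\}$. Then $\gamma(u)\geq\gamma(v)>0$. Form $p$ from $u$, choosing the sign of $\psi_-$ so that $2ij>0$. By Lemma \ref{lem_var}, $\int wp\leq\int up$ for all $w\in W'$. Lowering a control to $a$ on any set keeps it in $W'$, so $u=a$ a.e.\ on $\{p<0\}$. Lemma \ref{lem_sym} applies, and $m=n$ because $p$ has $2n$ simple zeros.

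Let $t_0$ be the zero of $p$ in $(0,\frac T{2n})$. Let $w\in W'$ equal $v^{(n)}$ on $\{p>0\}$ and $a$ elsewhere. Then
$$
0\geq\int(w-u)p=-2n\int_0^{t_0}Z\dot p ,
$$
so $Z=0$ on $[0,t_0]$ by \eqref{Z}, and $u=w\leq v^{(n)}$.

If $v$ were a maximizer, a shift of $v$ would lie below $v^{(n)}$, and hence equal it, since the integrals agree. This is excluded, so $\gamma(u)>\gamma(v)$. As $\theta$ decreases from $1$ to $0$, the exponent of $a+\theta(u-a)$ moves continuously in $\K$ from $n\pi+i\gamma(u)$ to a nonresonant point. It must pass through $\kappa$ at some $\theta<1$, which provides $\tilde v$.
\end{proof}

\subsection{Minimizers for nonresonant exponents}\label{sec_min}

Let $\kappa$ be nonresonant. Every $u\in\U_\kappa$ satisfies $\lambda_\kappa^-(u)\leq0\leq\lambda^+_\kappa(u)$. By $\bf(F_2)$ and $\bf(F_3)$ this implies $aT^2\leq\kappa^2\leq bT^2$. It also implies that $u$ is the constant $\kappa^2/T^2$ if one of these two inequalities is an equality.

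Conversely, assume $aT^2\leq\kappa^2\leq bT^2$ and let $\ell=T/n$. The map $s'\mapsto\lambda^-_\kappa(w_{\ell,s'})$ is continuous and strictly decreasing on $[0,\ell]$, from $\kappa^2/T^2-a\geq0$ to $\kappa^2/T^2-b\leq0$. It has a unique zero $s$, and $w_{\ell,s}\in\U_\kappa$. In particular $s$ solves \eqref{eq_s}. For $s'<s$, $\bf(F_1)$ shows that the exponent $\kappa'$ of $w_{\ell,s'}$ over the period $\ell$ is nonresonant, with $\kappa'^2<(\kappa/n)^2\leq\pi^2$. Hence $D_\ell(s')=\cos\kappa'>\cos(\kappa/n)$, and $s$ is the smallest root.

Now let $u\in\U$ satisfy $\lambda^-_\kappa(u)\leq0$, and define $s'$ by $J(w_{\ell,s'})=J(u)$. Bounding $z\mapsto(z-y)_+$ by its chord on $[a,b]$ shows that $u\prec w_{\ell,s'}$. Theorem \ref{thm_rear}(i) gives $\lambda_\kappa^-(w_{\ell,s'})\leq\lambda^-_\kappa(u)\leq0$. Hence $s'\geq s$, and $s'=s$ only if $u$ is a shift of $w_{\ell,s}$. We have proved Theorem \ref{thm_min} for nonresonant $\kappa$, in a stronger form:
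\begin{equation}\label{relaxed}
\text{the shifts of $w_{\ell,s}$ are the only minimizers of $J$ on }\{u\in\U\mid\lambda_\kappa^-(u)\leq0\}.
\end{equation}

\subsection{Analysis of the extremals}

\begin{lemma}\label{lem_extr}
Let $u\in\U_\kappa$ differ from the constants $a$ and $b$. Assume that, for some $\eta=\pm1$ and $p_*\in\R$, the switching function $\varphi=\eta(p-p_*)$ satisfies
\begin{equation}\label{switch}
u=b\ \text{ a.e.\ on }\{\varphi>0\},\qquad u=a\ \text{ a.e.\ on }\{\varphi<0\}.
\end{equation}
Then $q+\eta\max(a\varphi,b\varphi)$ is constant, and $u$ is of one of two types.
\begin{itemize}
\item[\bf(A)] $u$ is a shift of $w_{T/m,s}$, with $m\geq1$, $0<s<\tau_b$ and $0<T/m-s<\tau_a$. The function $p$ is $T/m$-periodic and has exactly two critical points in each period $T/m$.
\item[\bf(B)] The components of $\{\varphi\neq0\}$, called \emph{full arcs}, are intervals of finite length $\tau_e$, where $e\in\{a,b\}$ is the value of $u$ there. On a full arc starting at $t_0$, $\varphi$ is proportional to $S_e(t-t_0)^2$. Moreover $p_*\neq0$, and $u=c:=j^2/p_*^2$ a.e.\ on $\{\varphi=0\}$. If a period contains $k'$ full arcs and the rest of it has length $T'$, then
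\begin{equation}\label{kappaB}
\kappa=k'\pi+T'\sqrt c .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The function $u(p-p_*)=\eta\max(a\varphi,b\varphi)$ is Lipschitz, with derivative $u\dot p$ a.e. By \eqref{pq}, $H=q+u(p-p_*)$ is constant and
\begin{equation}\label{phi}
\ddot\varphi+4u\varphi=2\eta(H-up_*).
\end{equation}
The assumption on $u$ forces $\varphi$ to vanish somewhere. At all its zeros, $\dot\varphi^2$ has the same value $\sigma^2=4(p_*H-j^2)$, with $\sigma\geq0$.

\smallskip\noindent\emph{First case: $\sigma>0$.} The zeros are simple, and positive and negative arcs of $\varphi$ alternate. By \eqref{phi}, all arcs of one sign solve the same Cauchy problem, so they are shifts of one another. Consider an arc where $u=e$. If $e>0$, the solution of this Cauchy problem is $\tau_e$-periodic and starts at a simple zero, so it changes sign before the time $\tau_e$. Thus in all cases the arc is shorter than $\tau_e$. Along it, $\dot\varphi$ solves $\ddot y+4ey=0$, so it has at most two zeros, and they are simple. Its end values have opposite signs, so it has exactly one. This is type (A).

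\smallskip\noindent\emph{Second case: $\sigma=0$.} If $p_*=0$, then $j=0$ and $p=\psi_+^2>0$ a.e., so $u$ is the constant $a$ or $b$. Hence $p_*\neq0$ and $H=cp_*$. By \eqref{phi}, $u=c$ a.e.\ on $\{\varphi=0\}$. On a component of $\{\varphi\neq0\}$ starting at $t_0$, \eqref{phi} gives $\varphi=\eta p_*(c-e)S_e(t-t_0)^2$. The component is bounded, so $e>0$ and its length is $\tau_e$. Removing the full arcs by Lemma \ref{lem_insert} gives \eqref{kappaB}; the same count applies when $T'=0$.
\end{proof}

\subsection{Resonant exponents}\label{sec_res}

Let $\kappa=n\pi+i\gamma$ be resonant, so that $k=n$, and let $\ell=T/n$. If $u\in\U_\kappa$, then $\lambda^-_{n\pi}(u)<0<\lambda^+_{n\pi}(u)$. Comparison with the constants $a$ and $b$ gives $a<\pi^2/\ell^2<b$, that is, $\tau_b<\ell<\tau_a$. We assume this from now on. The hypothesis of Theorem \ref{thm_max}(i) then reads $e=b$ and $c_b\geq a$, where $c_b=-\gamma^2/(T-n\tau_b)^2$.

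Every root $s\in[0,\tau_b]$ of \eqref{eq_s} gives $w_{\ell,s}\in\U_\kappa$. Indeed, $D_\ell(s)=-\cosh(\gamma/n)$. So the exponent over the period $\ell$ has imaginary part $\gamma/n$, and its real part is an odd multiple of $\pi$, which equals $\pi$ by \eqref{twozeros}.

Direct differentiation gives
\begin{equation}\label{Dprime}
\begin{split}
D_\ell'(s)&=-\tfrac{b-a}2\big(S_b(s)C_a(\ell-s)+C_b(s)S_a(\ell-s)\big),\\
D_\ell''(s)&=\tfrac{(b-a)^2}2S_b(s)S_a(\ell-s).
\end{split}
\end{equation}
Suppose that $c_b\geq a$. By Lemma \ref{lem_insert}, the controls of Theorem \ref{thm_max}(i) belong to $\U_\kappa$, and their common cost is at least $J(w_{\ell,\tau_b})$. Furthermore $a<0$ and
\begin{equation}\label{Dtau}
D_\ell(\tau_b)=-\cosh\big(\sqrt{|a|}\,(\ell-\tau_b)\big)\leq-\cosh(\gamma/n).
\end{equation}
Since $D_\ell(0)>1$ and $D'_\ell(\tau_b)>0$, equation \eqref{eq_s} then has a root in the open interval $(0,\tau_b)$. So these controls are never minimizers.

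Now let $u$ be a minimizer or a maximizer. It is not constant, because constants are nonresonant. By Lemma \ref{lem_var}, near $u$ the set $\U_\kappa$ is cut out of the convex set $\U$ by the single $C^1$ equation $\gamma(\cdot)=\gamma$. The Fritz John multiplier rule, which is the form taken here by the Pontryagin maximum principle, gives $(\eta_0,\eta_1)\neq(0,0)$ such that
$$
\int(\eta_0+\eta_1p)(w-u)\leq0\qquad\forall w\in\U .
$$
As $u$ is not constant, $\eta_1\neq0$, and Lemma \ref{lem_extr} applies.

In type (A), $p$ changes sign, so it has exactly $2m$ zeros per period $T$. Hence $m=n$, and $u$ is a shift of $w_{\ell,s}$ for a root $s\in(0,\tau_b)$ of \eqref{eq_s}.

In type (B), $c<0$ because $j^2<0$. By \eqref{kappaB}, $k'=n$ and $T'>0$. Thus $a\leq c<0$, all full arcs have the value $b$, and $c=c_b$. So $c_b\geq a$ and $u$ is one of the controls of Theorem \ref{thm_max}(i).

It follows that minimizers are of type (A). This proves the feasibility criterion. Since $J(w_{\ell,s})$ increases with $s$, minimizers correspond to the smallest root. If $c_b\geq a$, the controls of Theorem \ref{thm_max}(i) cost more than any control of type (A), so they are the maximizers. If $c_b<a$, maximizers are of type (A) and correspond to the largest root in $[0,\tau_b]$. Theorems \ref{thm_min} and \ref{thm_max} are proved for resonant $\kappa$.

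\subsection{Maximizers for nonresonant exponents: end of the proof}

The case $\kappa^2\in\{aT^2,bT^2\}$ was settled in Section \ref{sec_min}, so let $aT^2<\kappa^2<bT^2$.

Suppose first that $k=0$, and let $u\in\U_\kappa$. If $\kappa$ is real, $0$ is the lowest eigenvalue in $\bf(F_2)$. The test function $\exp(i\kappa t/T)$ gives $J(u)\leq\kappa^2/T$, with equality only if it solves \eqref{hill}. If $\kappa=i\gamma$, then $z=\dot\psi_-/\psi_-$ is periodic, $\dot z+z^2+u=0$ and $\int z=\gamma$. So $J(u)=-\int z^2\leq\kappa^2/T$, with equality only if $z$ is constant. In both cases the only maximizer is $\kappa^2/T^2$.

From now on $k\geq1$, so $\kappa$ is real. We proceed in four steps.

\medskip\noindent\emph{Step 1: necessary condition.}
Maximize $J$ on the compact set $\U^+=\{w\in\U\mid\lambda^+_\kappa(w)\geq0\}$, which contains $\U_\kappa$ but not the constant $b$. A maximizer $u$ has $\lambda_\kappa^+(u)=0$, for otherwise it could be moved towards $b$. Hence $\U^+$ and $\U_\kappa$ have the same maximizers.

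We claim that each maximizer $u$, with any choice of $p$, satisfies \eqref{switch} with $\eta=-1$. Let $p_*$ be the essential supremum of $p$ on $\{u>a\}$. Then $u=a$ a.e.\ on $\{p>p_*\}$. Suppose that $\{u<b,\ p<p_*\}$ has positive measure. Then there are $\delta>0$ and $0<\alpha<\beta$ such that
$$
E=\{u<b-\delta,\ p<\alpha\}\quad\text{and}\quad E'=\{u>a+\delta,\ p>\beta\}
$$
have positive measure in $\R/T\Z$. The function $h=\frac{\mathbf 1_E}{\alpha|E|}-\frac{\mathbf 1_{E'}}{\beta|E'|}$ satisfies $\int hp<0<\int h$. By Lemma \ref{lem_var}, $u+\varepsilon h\in\U^+$ for small $\varepsilon>0$, contradicting maximality. So the claim holds, and Lemma \ref{lem_extr} applies.

\medskip\noindent\emph{Step 2: a maximizer of type (B) is as in Theorem \ref{thm_max}(i).}
Here $c=j^2/p_*^2\geq0$. Suppose that $k'=0$. Then $u=c=\kappa^2/T^2\in(a,b)$ and $c>0$, so $j\neq0$ and $\kappa>\pi$. Take $\tau$ close to $\pi T/\kappa$ and different from it. By Lemma \ref{lem_insert}, the control equal to $\pi^2/\tau^2$ on an interval of length $\tau$ and to $(\kappa-\pi)^2/(T-\tau)^2$ on the rest of the period belongs to $\U_\kappa$. By the Cauchy--Schwarz inequality its cost is
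$$
\frac{\pi^2}\tau+\frac{(\kappa-\pi)^2}{T-\tau}>\frac{\kappa^2}T=J(u),
$$
a contradiction. So $k'\geq1$.

Make the full arcs contiguous. By Lemma \ref{lem_insert}, this changes neither the cost, nor the exponent, nor the values of $p$ on the arcs. Fix a full arc $I$, with value $e$. Suppose that $u$ takes a constant value $e'\neq e$, $e'>0$, on some interval of length $\tau_{e'}$. Cut this interval out and insert it at the midpoint of $I$. We obtain another maximizer $\tilde u$, whose function $\tilde p$ agrees with $p$ on the two halves of $I$.

If $e=b$, the midpoint is the strict minimum point of $p$ on $I$. Since $\tilde u<b$ on the inserted interval, the threshold given by Step 1 for $\tilde u$ is at most $\min_Ip$. But then $\tilde u=a$ on both halves of $I$, which is false. If $e=a$, the same argument works with the inequalities reversed. So there is no such interval.

Consequently all full arcs have the value $e$. As $u$ is not the constant $e$, we have $T'>0$ and $c\in[a,b]\setminus\{e\}$, and therefore $T'\sqrt c<\pi$. By \eqref{kappaB}, $k'=k$ and $c=c_e$.

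\medskip\noindent\emph{Step 3: a maximizer of type (A) has $m=k$.}
If $\kappa=k\pi$, the $k$ zeros of $p$ are its $m$ minimum points. Let $\kappa\notin\pi\N$. As $\eta=-1$, $q$ is a convex function of $p$. Lemma \ref{lem_angle} and \eqref{twozeros} give $m\pi<\kappa<2m\pi$, so $m\leq k$. After a shift, $u=v(m\,\cdot)$ with $v=w_{T,ms}$. If $m<k$, then $\lceil\frac\kappa{m\pi}\rceil=\lceil\frac\kappa{k\pi}\rceil=2$. Since $\lambda^+_\kappa=\lambda^-_\kappa$, Lemma \ref{lem_scale} gives $\lambda_\kappa^+(v(k\,\cdot))>0$. But $v(k\,\cdot)$ has the same cost as $u$, which contradicts Step 1.

So, with $\ell=T/k$, a maximizer of type (A) is a shift of $w_{\ell,s}$, where
\begin{equation}\label{typeA}
\ell-\tau_a<s<\tau_b,\qquad\lambda^+_\kappa(w_{\ell,s})=0 .
\end{equation}
Note that $\tau_b<\ell$, because $k\pi\leq\kappa<T\sqrt b$. For $s<s'\leq\tau_b$ we have $\lambda_\kappa^+(w_{\ell,s'})<0$. By $\bf(F_1)$ and \eqref{twozeros}, $\rho(w_{\ell,s'})/k\in(\kappa/k,2\pi]$. Since $\pi\leq\kappa/k<2\pi$, this gives $D_\ell(s')>\cos(\kappa/k)=D_\ell(s)$. Thus $s$ is the largest root in $[0,\tau_b]$.

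\medskip\noindent\emph{Step 4: which type occurs.}
If no $e$ satisfies the hypothesis of Theorem \ref{thm_max}(i), Step 2 excludes type (B), and Step 3 gives (ii).

Assume that some $e$ does. By Lemma \ref{lem_insert}, the controls described in (i) lie in $\U_\kappa$, and they all have the stated cost. If $e=b$, this cost is at least $J(w_{\ell,\tau_b})$, so \eqref{typeA} excludes type (A). If $e=a$, then $c_a\geq a>0$, so $\kappa\notin\pi\N$ and $\lambda^+_\kappa$ vanishes on $\U_\kappa$. Spacing the $k$ intervals equally gives $\hat u\in\U_\kappa$ with $\hat u\leq w_{\ell,\ell-\tau_a}$. Then \eqref{typeA} and $\bf(F_3)$ would give $\lambda^+_\kappa(\hat u)>0$, so type (A) is excluded again.

It remains to see that $a$ and $b$ cannot both qualify. Put $\vartheta=\frac\kappa{k\pi}-1\in[0,1)$. The conditions $c_a\leq b$ and $c_b\geq a$ would read $\tau_a+\vartheta\tau_b\leq\ell\leq\tau_b+\vartheta\tau_a$, which is impossible as $\tau_a>\tau_b$. With Step 2, this proves (i). The proof of the three theorems is complete.

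\section{Additional remarks}\label{sec_rem}

Let $a<0<b$, as in \cite{LT}.

\subsection{The periodic problem}
Equation \eqref{hill} has a nontrivial $T$-periodic solution if and only if $\kappa(u)\in2\pi\N$, and then $\lambda_0^-(u)\leq0$. By \eqref{relaxed} with $\kappa=0$, the cheapest such controls are the shifts of $w_{T,s}$, where $s$ is the first root of $D_T(s)=1$. This recovers the optimal control of \cite[Theorem 1]{LT} and its uniqueness, with $s=2t_1$ in the notation used there.

\subsection{Butterfly solutions}
A nontrivial periodic solution vanishes somewhere if and only if $\kappa(u)\in2\pi\N^*$, and then $\lambda^-_{2\pi}(u)\leq0$. By Theorem \ref{thm_min}, this is possible exactly when $T\geq2\pi/\sqrt b$. By \eqref{relaxed} with $\kappa=2\pi$, the optimal control is then $w_{T/2,s}$ up to a shift, where $s$ is the first root of $D_{T/2}(s)=-1$. This is the butterfly solution announced without proof in \cite[Section 3.4]{LT}. The threshold $T\geq2\pi$ given there corresponds to $b=1$.

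\section{Applications in quantum and classical physics}

\subsection{Bloch bands of 1D Schr\"odinger operators}

Let $E_n(\theta;V)$ be the $n$-th eigenvalue of $-\frac{d^2}{dt^2}+V$ under the condition $\psi(t+T)=\exp(i\theta)\psi(t)$. The potential $V_n=-(-V)^{(n)}$ is the rearrangement of $V$ into $n$ identical symmetric wells.

\begin{corollary}
For every real bounded $T$-periodic $V$ and every $n\geq1$,
$$
E_n(\theta;V)\geq E_n(\theta;V_n)\qquad\forall\theta\in[0,\pi].
$$
Equality for one $\theta\in(0,\pi)$ implies that $V$ is a shift of $V_n$.
\end{corollary}

\begin{proof}
For $0<\theta<\pi$, take $\kappa\in((n-1)\pi,n\pi)$ with $\cos\kappa=\cos\theta$. Then $E_n(\theta;V)=\lambda^-_\kappa(-V)$, and Theorem \ref{thm_rear}(i) applies. The inequality extends to $\theta=0,\pi$ by continuity.
\end{proof}

Taking $v$ two-valued in Theorem \ref{thm_rear}(i) gives a second consequence. Among potentials with given bounds and given mean, the Kronig--Penney potential with $n$ equal and equally spaced wells minimizes the $n$-th band at all quasimomenta simultaneously.

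\subsection{Dynamical stabilization and parametric resonance}

Let $a<0<b$, as in the stabilization experiment of \cite{LT2}. The optimal control for $\kappa=0$ is on the boundary of the stability region. Since the ground state is simple, its monodromy matrix is a nontrivial Jordan block, and some solutions are unbounded. For $0<\kappa<\min(\pi,T\sqrt b)$ all solutions are bounded. Theorem \ref{thm_min} then shows that a single pulse per period is the unique cheapest way to stabilize the oscillator with the slow frequency $\kappa/T$. In the $n$-th stability zone, the cheapest control has $n$ equal pulses.

The resonant case bounds the amplification produced by any modulation, periodic or not, in terms of its mean. Here $a<b$ are again arbitrary.

\begin{corollary}
Let $u$ be measurable with values in $[a,b]$, and let $t_0<\dots<t_n$ be consecutive zeros of a nontrivial real solution of \eqref{hill}. Let $\bar u$ be the mean of $u$ on $[t_0,t_n]$, and set
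$$
\ell=\frac{t_n-t_0}n,\qquad s=\ell\,\frac{\bar u-a}{b-a},\qquad g=\frac1n\left|\ln\frac{|\dot x(t_n)|}{|\dot x(t_0)|}\right| .
$$
If $g>0$, then $\tau_b<\ell<\tau_a$ and
$$
\cosh g\leq-D_\ell(s)\ \text{ if }s\leq\tau_b,\qquad g^2\leq(\ell-\tau_b)(\pi\sqrt b-\ell\bar u)\ \text{ if }s>\tau_b .
$$
Equality holds for the Floquet solutions of the optimal controls of Theorems \ref{thm_min} and \ref{thm_max} with resonant exponent.
\end{corollary}

\begin{proof}
Extend $u|_{[t_0,t_n]}$ periodically, with $T=n\ell$. Then $x$ extends to a Floquet solution, and $\kappa(u)=n\pi+ing$. By Theorem \ref{thm_min}, $\tau_b<\ell<\tau_a$ and $s$ is at least the smallest root of $D_\ell=-\cosh g$. By \eqref{Dprime}, $D_\ell$ is convex on $[0,\tau_b]$. In case (ii) of Theorem \ref{thm_max}, $s$ is at most the largest root in $[0,\tau_b]$, and convexity gives the first bound. In case (i), convexity and \eqref{Dtau} give the first bound if $s\leq\tau_b$, while the second is the inequality $J(u)\leq n\pi\sqrt b-ng^2/(\ell-\tau_b)$. The equality statement is read off from the two theorems.
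\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} M.~S. Ashbaugh, R. Svirsky, \emph{Periodic potentials with minimal energy bands}, Proc. Amer. Math. Soc. 114 (1992), 69--77.
\bibitem{BHR} H. Berestycki, F. Hamel, L. Roques, \emph{Analysis of the periodically fragmented environment model I: species persistence}, J. Math. Biol. 51 (2005), 75--113.
\bibitem{Burton} G.~R. Burton, \emph{Rearrangements of functions, maximization of convex functionals, and vortex rings}, Math. Ann. 276 (1987), 225--253.
\bibitem{CCFP} J.-B. Caillau, Y. Chitour, P. Freitas, Y. Privat, \emph{Optimisation of functional determinants on the circle}, 2024.
\bibitem{CV} A. Ca\~nada, S. Villegas, \emph{Lyapunov inequalities for the periodic boundary value problem at higher eigenvalues}, arXiv:0911.1019.
\bibitem{DELL} J. Dolbeault, M.~J. Esteban, A. Laptev, M. Loss, \emph{Magnetic rings}, J. Math. Phys. 59 (2018); arXiv:1801.03810.
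\bibitem{Eastham} M.~S.~P. Eastham, \emph{The Spectral Theory of Periodic Differential Equations}, Scottish Academic Press, 1973.
\bibitem{KO} C.-Y. Kao, B. Osting, \emph{Extremal spectral gaps for periodic Schr\"odinger operators}, arXiv:1805.04210.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.
\bibitem{Krein} M.~G. Krein, \emph{On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability}, Amer. Math. Soc. Transl. (2) 1 (1955), 163--187.
\bibitem{LT} A. Lazarus, E. Tr\'elat, \emph{A meaningful optimal control problem in quantum and classical physics}, arXiv:2507.13125.
\bibitem{LT2} A. Lazarus, E. Tr\'elat, \emph{Optimal dynamical stabilization}, Phys. Rev. E 113 (2026), 034204.
\bibitem{MW} W. Magnus, S. Winkler, \emph{Hill's Equation}, Interscience, 1966.
\bibitem{MO} V.~A. Marchenko, I.~V. Ostrovskii, \emph{A characterization of the spectrum of Hill's operator}, Math. USSR-Sb. 26 (1975), 493--554.
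\bibitem{Nadin} G. Nadin, \emph{The effect of the Schwarz rearrangement on the periodic principal eigenvalue of a nonsymmetric operator}, SIAM J. Math. Anal. 41 (2010); arXiv:1609.01442.
\bibitem{Schwarz} B. Schwarz, \emph{On the extrema of the frequencies of nonhomogeneous strings with equimeasurable density}, J. Math. Mech. 10 (1961), 401--422.
\end{thebibliography}

\end{document}
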